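# A Short Proof of the Perturbation Criteria in Nonlinear Augmented Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

In this paper, a simpler proof is given of the two criteria of Wang, Yang, and Yang for nonlinear augmenting penalty functions whose increments have the generalized peak at zero property. The first criterion characterizes the zero duality gap property. The second characterizes exact penalty representations, and its sufficiency part assumes, as in the original, lower semicontinuity at zero. By taking the infimum of one function over four nested sets, we show that the two perturbation conditions bound the lengths of two intervals that together cover the gap between a dual value and the primal value. This observation gives both directions of the first criterion and the optimal value part of the second. The equality of the solution sets follows from one further inequality.

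*Key words:* nonlinear augmented Lagrangian; perturbation conditions; zero duality gap; exact penalty representation

*MSC2000 subject classification:* Primary: 90C46, 90C26

**1. Introduction.** The ordinary Lagrangian dual of a nonconvex problem may leave a duality gap. Rockafellar [6] showed how a quadratic augmenting term can close it. Rockafellar and Wets [7, §11.K] treated convex augmenting functions and exact penalty representations for the minimization of an extended real-valued function. Convexity was replaced by level-boundedness in Huang and Yang [4], and by conditions of peak at zero type in Rubinov et al. [8]. A one-sided condition of this type was used in Nedich and Ozdaglar [5].

For penalty terms that are nonlinear in the penalty parameter, Burachik et al. [1] placed the peak at zero condition, together with a coercivity condition, on the increment with respect to that parameter. Wang et al. [9] removed coercivity and admitted barrier functions. Their main results characterize the zero duality gap property by a pair of $\varepsilon$-perturbation conditions [9, Theorem 1], and exact penalty representations by the corresponding pair with $\varepsilon=0$ [9, Theorem 3]. Later work concerns global saddle points (Wang et al. [10]), augmented Lagrange multipliers (Dolgopolik [2]), and an axiomatic duality theory for cone constrained problems (Dolgopolik [3]). We know of no proof of the two criteria other than the original one.

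That proof is already elementary. For each criterion, it verifies necessity directly, and for sufficiency it chooses a sequence of levels, selects a perturbation in each level set, proves that the substituted perturbations tend to zero, and passes to the limit. A third sequence argument identifies the solution sets [9, Lemma 3].

In this paper, we replace the two necessity arguments and the two sufficiency arguments by one chain of inequalities,

$$\text{dual value}\ \le\ a\ \le\ b\ \le\ \text{primal value},$$

which comes from inclusions of sets. The first perturbation condition says exactly that $b$ is within $\varepsilon$ of the left end. The second says exactly that $a$ is within $\varepsilon$ of the right end. Both criteria are obtained under the hypotheses of [9], namely $(A_1)$–$(A_3)$ below and, for the sufficiency part of the second criterion, lower semicontinuity at zero. No sequence is constructed, and no result from the literature is used.

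The theorems themselves belong to [9], as do the use of $u=0$ as a test point and the use of $(A_3)$ to localize perturbations. Sublevel sets of an augmenting function serve as neighborhoods of zero in Dolgopolik [2, Remark 1]. Treating small and large perturbations separately, as we do for the solution sets, is a standard device (see [7, Theorem 11.61] and [2, Proposition 3]). Our contribution is the reading of the two conditions as inequalities within one chain, and the shorter proof that results.

The paper is arranged as follows. In §2, the dual problem is set up. In §3, the chain is derived and the zero duality gap criterion is proved. In §4, the exact penalty criterion is proved.

**2. Nonlinear augmented Lagrangian dual problem.** Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper. The primal problem is

$$(P)\qquad M_P=\inf_{x\in\mathbb R^n}\varphi(x).$$

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ satisfy $f(x,0)=\varphi(x)$ for all $x$, and let $\beta(u)=\inf_x f(x,u)$ be the perturbation function. Thus $\beta(0)=M_P<+\infty$. The value $M_P=-\infty$ is allowed, and $\inf\emptyset=+\infty$.

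Let $V$ be a nonempty set of multipliers. For $r>0$, let $U(r)\subseteq\mathbb R^m$ contain $0$, with $U(r)\subseteq U(s)$ whenever $r\ge s$. Let $\alpha:\mathbb R^m\to\mathbb R^m$ satisfy $\alpha(0)=0$, and put

$$W_\eta=\{u\in\mathbb R^m\mid \|\alpha(u)\|\le\eta\},\qquad \eta>0.$$

In [9], the sets $U(r)$ are also open and convex, and $\alpha$ acts coordinatewise through a continuous nondecreasing function. These properties will not be needed.

Let $\rho(u,v,r)$ be a real number for each $r>0$, $u\in U(r)$, and $v\in V$. Its increment is

$$\Delta_s(u,v,r)=\rho(u,v,r)-\rho(u,v,s),\qquad r\ge s>0,\quad u\in U(r).$$

**Definition 1** (Wang et al. [9]). We call $\rho$ a *nonlinear augmenting penalty function* if, for every $v\in V$,

$(A_1)$ $\rho(0,v,r)=0$ for all $r>0$;

$(A_2)$ $\Delta_s(u,v,r)\ge0$ whenever $r\ge s>0$, $u\in U(r)$, and $\alpha(u)=0$;

$(A_3)$ $\inf\{\Delta_s(u,v,r)\mid u\in U(r),\ \|\alpha(u)\|\ge\eta\}>0$ whenever $r>s>0$ and $\eta>0$.

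Condition $(A_3)$ is the generalized peak at zero property. We assume $(A_1)$–$(A_3)$ throughout. The augmented Lagrangian, the dual function, and the dual optimal value are

$$l(x,v,r)=\inf_{u\in U(r)}\{f(x,u)+\rho(u,v,r)\},\qquad \psi(v,r)=\inf_x l(x,v,r),\qquad M_D=\sup_{v\in V,\ r>0}\psi(v,r).$$

The *zero duality gap property* is the equality $M_D=M_P$. Put $F_{v,r}(u)=\beta(u)+\rho(u,v,r)$ for $u\in U(r)$. Interchanging the two infima and using $(A_1)$, we have

$$\psi(v,r)=\inf_{U(r)}F_{v,r},\qquad M_P=F_{v,r}(0).\tag{1}$$

**Proposition 1.** *Let $v\in V$ and $r\ge s>0$. Then $\Delta_s(\cdot,v,r)\ge0$ on $U(r)$, and $\psi(v,s)\le\psi(v,r)\le M_P$. In particular, $M_D\le M_P$.*

**Proof.** The first claim follows from $(A_2)$ where $\alpha(u)=0$, and from $(A_3)$ elsewhere (the case $r=s$ is trivial). Hence $F_{v,s}\le F_{v,r}$ on $U(r)\subseteq U(s)$, and (1) gives the rest. $\square$

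**3. Zero duality gap property.** Write $N(v,r,\delta)=\{u\in U(r)\mid F_{v,r}(u)\le\delta\}$. For $v\in V$, $r>s>0$, $\eta>0$, and $\varepsilon\ge0$, the $\varepsilon$-perturbation conditions of [9] are

$(B_1^\varepsilon)$ $\inf\{\Delta_s(u,v,r)\mid u\in N(v,r,\delta+\varepsilon)\}=0$ for every real $\delta>\psi(v,r)$;

$(B_2^\varepsilon)$ $\beta(0)-\varepsilon\le\beta(u)+\rho(u,v,r)$ for every $u\in W_\eta\cap U(r)$.

**Lemma 1.** *For all $v\in V$, $r>s>0$, $\eta>0$, and $\varepsilon\ge0$,*

$$M_P\le\psi(v,r)+\varepsilon\quad\Longrightarrow\quad (B_1^\varepsilon)\text{ and }(B_2^\varepsilon)\quad\Longrightarrow\quad M_P\le\psi(v,r)+2\varepsilon.$$

**Proof.** Write $F=F_{v,r}$, $\psi=\psi(v,r)$, and $Z_c=\{u\in U(r)\mid\Delta_s(u,v,r)<c\}$. By $(A_1)$ and $(A_3)$, for all small $c>0$,

$$U(r)\ \supseteq\ W_\eta\cap U(r)\ \supseteq\ Z_c\ \supseteq\ \{0\}.$$

Taking the infimum of $F$ over these sets and using (1), we obtain

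$$\psi\le a\le b\le M_P,\qquad\text{where}\quad a=\inf_{W_\eta\cap U(r)}F,\quad b=\sup_{c>0}\,\inf_{Z_c}F.\tag{2}$$

Since $\Delta_s\ge0$, condition $(B_1^\varepsilon)$ says that, for every $c>0$ and every $\delta>\psi$, some $u\in Z_c$ has $F(u)\le\delta+\varepsilon$. Therefore

$$(B_1^\varepsilon)\iff b\le\psi+\varepsilon,\qquad\qquad (B_2^\varepsilon)\iff M_P\le a+\varepsilon,\tag{3}$$

the second equivalence being the definition of $a$. If $M_P\le\psi+\varepsilon$, then (2) gives both inequalities in (3). If both hold, then $M_P\le a+\varepsilon\le b+\varepsilon\le\psi+2\varepsilon$. $\square$

No infinite quantities are subtracted here, so the proof includes the cases $\psi=-\infty$ and $M_P=-\infty$.

**Theorem 1** (Wang et al. [9, Theorem 1]). *Let $\rho$ satisfy $(A_1)$–$(A_3)$. Then $M_D=M_P$ if and only if, for every $\varepsilon>0$ and $s>0$, there exist $v\in V$, $r>s$, and $\eta>0$ for which $(B_1^\varepsilon)$ and $(B_2^\varepsilon)$ hold.*

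**Proof.** *Necessity.* Since $M_P=M_D<+\infty$, some pair $(v,r)$ satisfies $M_P\le\psi(v,r)+\varepsilon$. By Proposition 1, we may take $r>s$. Lemma 1 gives both conditions, for any $\eta>0$.

*Sufficiency.* Lemma 1 gives $M_P\le M_D+2\varepsilon$ for every $\varepsilon>0$, and $M_D\le M_P$ by Proposition 1. $\square$

**Remark 1.** Theorem 1 remains true if $\delta=\psi(v,r)$ is also admitted in $(B_1^\varepsilon)$. This only strengthens the condition, and the pair chosen for necessity has $0\in N(v,r,\psi(v,r)+\varepsilon)$.

**Remark 2.** When the values are finite, (2) and (3) say that the two conditions bound the lengths of $[\psi,b]$ and $[a,M_P]$, and that these intervals cover $[\psi,M_P]$. This explains the factor $2$, which also appears in [9, (27)].

The factor cannot be lowered in Lemma 1. Given $\varepsilon>0$, take $m=1$, $U(r)=\mathbb R$, $\alpha(u)=u$, $\rho(u,v,r)=r|u|$, and $f(x,u)=h(u)-2|u|$. Here $h(0)=0$, $h(u)=-\varepsilon$ for $0<|u|\le1$, and $h(u)=-2\varepsilon$ for $|u|>1$. With $s=\eta=1$ and $r=2$, we get $\psi=-2\varepsilon$, $a=b=-\varepsilon$, and $M_P=0$.

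**4. Exact penalty representation.** As in the proof of [9, Lemma 3], the set $\arg\min g$ is taken to be empty when $\inf g=-\infty$.

**Definition 2.** A multiplier $\bar v\in V$ *supports an exact penalty representation* of $(P)$ if, for all sufficiently large $r$,

$$\psi(\bar v,r)=M_P\qquad\text{and}\qquad\arg\min\varphi=\arg\min l(\cdot,\bar v,r).$$

**Definition 3.** A function $g:D\to\mathbb R\cup\{+\infty\}$, where $0\in D\subseteq\mathbb R^m$, is *$\alpha$-lower semicontinuous at $0$* if

$$g(0)\le\liminf_{\alpha(u)\to0}g(u):=\sup_{\eta>0}\ \inf_{W_\eta\cap D}g.$$

A sum of two such functions is again $\alpha$-lower semicontinuous at $0$ on their common domain. For $s>0$ and $\eta>0$, the exact perturbation conditions of [9] are

$(E_1)$ $\inf\{\Delta_s(u,\bar v,r)\mid u\in N(\bar v,r,\delta)\}=0$ for every $r\ge s$ and every real $\delta>\psi(\bar v,r)$;

$(E_2)$ $\beta(0)\le\beta(u)+\rho(u,\bar v,s)$ for every $u\in W_\eta\cap U(s)$.

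Lemma 1 with $\varepsilon=0$ will settle the optimal values. The next lemma settles the solution sets.

**Lemma 2.** *Let $r>t>0$ and $\psi(\bar v,t)=M_P$. Suppose that $\rho(\cdot,\bar v,r)$ and all the functions $f(x,\cdot)$ are $\alpha$-lower semicontinuous at $0$. Then $\arg\min\varphi=\arg\min l(\cdot,\bar v,r)$.*

**Proof.** By Proposition 1, both functions have infimum $M_P$. If $M_P=-\infty$, both sets are empty, so let $M_P$ be finite. Since $l(\cdot,\bar v,r)\le\varphi$, every minimizer of $\varphi$ minimizes $l(\cdot,\bar v,r)$.

Conversely, let $l(x,\bar v,r)=M_P$. The function $G=f(x,\cdot)+\rho(\cdot,\bar v,r)$ has infimum $M_P$ on $U(r)$, and on this set

$$G\ \ge\ F_{\bar v,t}+\Delta_t(\cdot,\bar v,r)\ \ge\ M_P+\Delta_t(\cdot,\bar v,r).$$

By $(A_3)$, for each $\eta>0$, the infimum of $G$ on $U(r)\setminus W_\eta$ exceeds $M_P$. Its infimum on $W_\eta\cap U(r)$ therefore equals $M_P$. Definition 3 now gives $\varphi(x)=G(0)\le M_P$. $\square$

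**Theorem 2** (Wang et al. [9, Theorem 3]). *Let $\rho$ satisfy $(A_1)$–$(A_3)$, and let $\bar v\in V$.*

(i) *If $\bar v$ supports an exact penalty representation of $(P)$, then $(E_1)$ and $(E_2)$ hold for some $s>0$ and $\eta>0$.*

(ii) *Suppose that $f(x,\cdot)$, for every $x$, and $\rho(\cdot,\bar v,r)$, for every sufficiently large $r$, are $\alpha$-lower semicontinuous at $0$. If $(E_1)$ and $(E_2)$ hold for some $s>0$ and $\eta>0$, then $\bar v$ supports an exact penalty representation of $(P)$.*

**Proof.** (i) Choose $s$ such that $\psi(\bar v,r)=M_P$ for all $r\ge s$. Then (1) gives $(E_2)$ for any $\eta>0$. Condition $(E_1)$ follows from Lemma 1 with $\varepsilon=0$ when $r>s$. When $r=s$, it holds because the increment vanishes and the level set is nonempty.

(ii) Let $r>s$. Condition $(E_1)$ contains $(B_1^0)$. Condition $(E_2)$ implies $(B_2^0)$, because $F_{\bar v,s}\le F_{\bar v,r}$ on $U(r)\subseteq U(s)$. Lemma 1 and Proposition 1 thus give $\psi(\bar v,r)=M_P$ for every $r>s$. Lemma 2, with $t=s+1$, gives the equality of the solution sets for all sufficiently large $r$. $\square$

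**Remark 3.** The convention on $\arg\min$ matters only when $M_P=-\infty$, and in that case it is needed. Take $n=m=1$, $U(r)=\mathbb R$, $\alpha(u)=u$, $f(x,u)=x-u^4$, and $\rho(u,v,r)=ru^2$. All hypotheses of (ii) hold, but $l\equiv-\infty$ while $\varphi(x)=x$ has no minimizer.

**5. Conclusions.** In this paper, we reproved the zero duality gap criterion and the exact penalty criterion of Wang et al. [9] under their original hypotheses. The generalized peak at zero property places a sublevel set of the increment inside each set $W_\eta$, and this inclusion yields the chain (2). The perturbation conditions are the two inequalities (3) between members of that chain, for $\varepsilon>0$ and $\varepsilon=0$ alike. Lower semicontinuity enters only in the identification of the solution sets.
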